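# Location Routing Problems with Cardinality Constraints on Trees and Graphs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study location/routing problems where $p$ facilities are opened, every route returns to the facility it left from, and no route serves more than $Q$ customers. For fixed $Q$ and fixed treewidth $w$ the problem can be solved in polynomial time, and we determine how the exponent has to grow. Under the Exponential Time Hypothesis the best exponent is $\Theta(Qw^2)$ for all $Q\ge3$. It is $\Theta(Qw\min\{w,p\})$ when $p\ge2$ is also fixed and $w\ge5$. Under the Strong Exponential Time Hypothesis, for unit edge costs and no set-up costs, the exponent lies between $Q-18$ and $Q+4$ on trees, and equals $(\frac12+o(1))Qw^2$ as both $Q$ and $w$ grow. The algorithms come from a formulation that counts route segments. The lower bounds use these counts as the registers of a program.

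## 1 Introduction

Location/routing problems (LRPs) ask simultaneously for the sites of some facilities and for the routes that serve the customers from them; see [15] for a survey. Since they are NP-hard on general graphs, it is natural to ask how much a simple topology helps. Aráoz, Fernández and Rueda [1] study uncapacitated LRPs on trees and propose algorithms of low polynomial order. They conclude by pointing in two directions: graphs with a few cycles, and cardinality constraints on the routes. We determine how far polynomial algorithms of low order can be carried in these directions. The answer is that the exponent must grow with both the cardinality bound $Q$ and the treewidth $w$, under standard complexity hypotheses, and we find the rate.

Most earlier work concerns a single given depot. Capacitated routing on trees is NP-hard when $Q$ is part of the input [11], and it has an approximation scheme for unit demands [12]. Becker, Klein and Saulpic [2] solve the single-depot problem exactly in time $n^{O(Qw)}$. The closest work is that of Döring et al. [6], who allow several given depots. They give an algorithm that is polynomial for fixed $Q$ and $w$, and prove hardness when either parameter is unrestricted. To our knowledge, no published lower bound applies when both are small.

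In our model, demand is located at vertices, a route serves at most $Q$ of them, and a facility may operate any number of routes. In the first part of the paper we give a formulation that counts route segments by their ends and their load, and we derive exact algorithms from it. In the second part we prove lower bounds under the Exponential Time Hypothesis (ETH) and its strong version (SETH). For unit edge costs and no set-up costs, the bounds on the exponent of $n$ are as follows.

| Case | Lower bound | Upper bound |
|---|---|---|
| Trees | $Q-18$ (SETH) | $Q+4$ |
| Treewidth $w$, $Q\ge13$ | $(Q-10)\binom{w+1}2-8$ (SETH) | $Q\binom{w+2}2+4$ |
| Treewidth $w\ge5$, $Q\ge3$, fixed $p\ge2$ | $\Omega(Qw\min\{w,p\})$ (ETH) | $O(Qw\min\{w,p\})$ |

In the first two rows $p$ is part of the input. With arbitrary costs the upper bounds at most double. Thus, under ETH, the bound $n^{O(Qw)}$ for one depot does not extend to LRPs. Each further facility adds $\Theta(Qw)$ to the exponent on average, until the exponent becomes quadratic in $w$. This happens already with three customers per route.

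Several ingredients are known. Partial routes are counted by ends and load in [9], recursions on bounded partial sums of an integer program appear in [7], and tables are joined by fast convolution in [16]. Encoding bin packing in routing on trees goes back to [11]. We split the variables of a formula into blocks as in [14], and read bits by halving and doubling as in [13]. Counter programs in which one final condition enforces many zero tests are used in [5, 10].

The paper is organized as follows. Section 2 defines the problem. Section 3 presents the formulation, and Section 4 the algorithms. Section 5 proves the lower bounds, first for a fixed number of facilities and then in general. Section 6 concludes, and the Appendix verifies a dual solution used in Section 5.

## 2 Preliminaries

Let $G=(V,E)$ be a connected undirected graph with $|V|=n$. We use the following notation.

- The nonnegative integer $c_e$ is the cost, or length, of one traversal of $e\in E$. The distance between $u$ and $v$ is $d(u,v)$.
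- A *tree decomposition* is a tree whose nodes carry subsets of $V$, called bags. Every edge lies in a bag, and the nodes whose bags contain a vertex $v$ form a nonempty subtree $\mathcal T_v$.
- The *treewidth* is at most $w$ if there is a decomposition with bags of size at most $w+1$. Trees correspond to $w=1$. For $w\ge1$, the bound is preserved by subdividing edges and attaching leaves.

Consider the statement that satisfiability of CNF formulas $\Phi$ with $\nu$ variables cannot be decided in time $2^{\eta\nu}|\Phi|^{O(1)}$. ETH implies it for some $\eta\in(0,1)$, and SETH implies it for every $\eta<1$ [4, 8]. We use the hypotheses only in this form.

### 2.1 The Location-Routing Problem with cardinality constraints

Let $D\subseteq V$ be the set of demand vertices, or *customers*. As in [1], they are also the potential locations, with nonnegative integer set-up costs $f_v$. A *route* rooted at $o$ is a closed walk through $o$, together with a set of at most $Q$ customers on the walk, which it *serves*. Its cost is the length of the walk.

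**Definition 1** The problem $Q$-LRP is to find a set $O\subseteq D$ with $|O|=p$, and routes rooted in $O$ that serve every customer exactly once, minimizing $f(O)$ plus the cost of the routes.

An instance is *plain* if $c\equiv1$ and $f\equiv0$. Let $\gamma(Q,w)$ be the infimum of all $\gamma$ such that plain instances of treewidth at most $w$ can be solved in time $O(n^\gamma)$. Define $\gamma(Q,w,p)$ in the same way for fixed $p$. Since a solution has to be written down, $\gamma(Q,w)\ge\gamma(Q,w,p)\ge1$.

### 2.2 Properties and particular cases

A *fixed-depot instance* consists of a graph with positive integer lengths, $p$ depots, a set of customers disjoint from the depots, and an integer budget $P\ge0$. It is *feasible* if routes rooted at the depots can serve all customers at total cost at most $P$. Such instances reduce to plain ones.

**Lemma 1** *Feasibility of a fixed-depot instance of treewidth at most $w$ reduces to solving a plain instance with the same $p$ and $Q$, treewidth at most $w$, and $O(c(E)+pQ(P+p))$ vertices.*

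**Proof:** Subdivide all edges into unit edges. Attach $\Lambda=p+Q(P+2p+1)$ new leaves to each depot, and make the depots and the new leaves customers. We claim that the optimum is at most $P+2p\Lambda$ if and only if the given instance is feasible.

If it is feasible, open the depots, serve them by routes of cost zero, and serve each new leaf by a route of cost two.

Conversely, suppose some depot $o$ is not open. The edges of the new leaves that are not open contribute at least $2(p\Lambda-p)$. At least $(\Lambda-p)/Q$ routes serve such leaves of $o$, and each of these routes needs an edge not yet counted to reach its facility. The total exceeds $P+2p\Lambda$. Hence a solution within this bound opens exactly the depots. Deleting its excursions to the new leaves saves at least $2p\Lambda$, and what remains serves the original customers at cost at most $P$. ∎

## 3 A formulation based on route segments

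Fix a tree decomposition of $G$. A *segment of type* $(uv,s)$ is a walk with ends $u,v$ that serves exactly $s$ customers. Here $1\le s\le Q$, the pair $uv$ is unordered, $u=v$ is allowed, and $u,v$ must lie in a common bag. Each customer $v$ provides one initial segment of type $(vv,1)$.

For vertices $u,v,v'$ in a common bag, we allow the following *operations*.

- An *extension* consumes $(uv,s)$ and produces $(uv',s)$, with $v'\ne v$, at cost $d(v,v')$.
- A *concatenation* consumes $(uv,s)$ and $(vv',s')$, with $s+s'\le Q$, and produces $(uv',s+s')$ at no cost.
- A *closing* at $v\in D$ consumes $(vv,s)$ at no cost.

Let $x_a$ be the number of times operation $a$ is applied, $c_a$ its cost, and $A_{\tau a}$ its net production of type $\tau$. Let $b_\tau$ be the number of initial segments of type $\tau$, and let $y_v$ indicate whether $v$ is open. The formulation is

$$\min\ \sum_{v\in D}f_vy_v+\sum_a c_ax_a \tag{1a}$$

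$$\text{s.t.}\quad \sum_{v\in D}y_v=p \tag{1b}$$

$$b_\tau+\sum_aA_{\tau a}x_a=0\qquad\text{for every type }\tau \tag{1c}$$

$$x_a\le ny_v\qquad\text{for every closing $a$ at }v \tag{1d}$$

$$x_a\in\mathbb Z_{\ge0},\qquad y_v\in\{0,1\}. \tag{1e}$$

**Theorem 1** *Formulation (1) has the same optimal value as $Q$-LRP. It has an optimal solution in which every type is produced at most $n$ times, initial segments included.*

**Proof:** Take a solution of (1), and treat the loads $s=1,\dots,Q$ in order. Segments of load $s$ arise as initial segments or from concatenations, whose inputs have smaller loads and have already been built. By (1c), the extensions of load $s$ form an integer flow from these segments to the concatenations and closings that consume load $s$. Decompose the flow into paths and cycles, discard the cycles, and extend each segment along its path. At the end, every customer is served by exactly one closed walk through an open facility. The total cost is at most (1a).

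Conversely, consider a walk $a_0,\dots,a_\ell$ that serves between $1$ and $Q$ customers and has its ends in a common bag. We show by induction on $\ell$ that a segment of its type can be built from these customers at a cost not exceeding its length. For $\ell\le1$, at most one extension and one concatenation suffice.

For $\ell\ge2$, the subtrees $\mathcal T_{a_0}$, $\mathcal T_{a_\ell}$ and $\bigcup_{0<i<\ell}\mathcal T_{a_i}$ intersect pairwise, so they have a common node. Thus $a_0,a_i,a_\ell$ lie in one bag for some $0<i<\ell$. Split the walk at $a_i$, assigning each served customer to a half that contains it. If both halves receive customers, concatenate their segments. Otherwise, extend the segment of the half that does. Every route of an optimal solution can be built in this way and then closed at its facility.

In this construction, two segments of the same load serve equal or disjoint sets. Those serving the same set follow one another by extensions. If a type is repeated in such a sequence, delete the extensions in between. Every type is then produced at most $n$ times. ∎

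## 4 Solution algorithms

We solve (1) by a recursion on the partial sums of the constraints (1c).

**Theorem 2** *Fix $Q$ and $w$, and suppose all costs are at most $W\ge1$. On graphs of treewidth at most $w$, $Q$-LRP can be solved in time $O(n^{m+4}W\log^{O(1)}(nW))$, where*

*(i) $m=Q\binom{w+2}{2}$ in general;*

*(ii) $m=Q$ on trees;*

*(iii) $m=(Qp+1)(w+p+1)+p$ for fixed $p$.*

*It can also be solved with $O(n^{2m+3})$ arithmetic operations, regardless of $W$.*

**Proof:** (i) Compute a nice tree decomposition with $O(n)$ nodes and empty root and leaf bags [3, 4]. Each inner node introduces a vertex, forgets a vertex, or joins two children with the same bag. At most $m$ types have both ends in a given bag. Assign every extension and concatenation to one node whose bag contains its vertices.

Each node has a table $F(\xi,j)$ with $\xi\in\{-n,\dots,n\}^m$ and $0\le j\le p$. An entry is the least cost found for the decisions in the subtree of the node, subject to three conditions: $j$ facilities are open, every type with a forgotten end satisfies (1c), and the types in the bag have net production $\xi$. At a leaf, only $F(0,0)=0$ is finite. The updates are the following.

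1. When a vertex is introduced, the new coordinates of $\xi$ are zero.
2. An operation with column $A_a$ replaces $F$ by $F'$, where $F'(\xi,j)=\min\{F(\xi,j),\,F'(\xi-A_a,j)+c_a\}$. This takes one pass through the table.
3. Before a customer $v$ is forgotten, add its initial segment and consider both values of $y_v$. For $y_v=1$, pay $f_v$, increase $j$, and apply the closings at $v$ as in Step 2.
4. When a vertex is forgotten, keep only the entries in which all types with that end have coordinate zero.
5. At a join, $F(\xi,j)=\min\{F_1(\xi_1,j_1)+F_2(\xi-\xi_1,j-j_1)\}$ over all $\xi_1,j_1$.

All partial sums of the solution in Theorem 1 lie in $[-n,n]$. Hence the root entry with $j=p$ is the optimum, and backtracking gives a solution. The tables have $O(n^{m+1})$ entries, so direct evaluation takes $O(n^{2m+3})$ operations.

Serving each customer separately shows that the optimum is at most $3n^2W$, so larger entries can be discarded. Encode a table as a polynomial in $m+2$ variables, with one monomial of exponents $(\xi+n\mathbf 1,j,F(\xi,j))$ for each finite entry. A join is read off the product of two such polynomials. The fast Fourier transform computes it in time $O(n^{m+3}W\log^{O(1)}(nW))$.

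(ii) On a tree, use only the types $(vv,s)$. Replace extensions by the operation that carries $(vv,s)$ to $(v'v',s)$ along an edge $e=vv'$ at cost $2c_e$; it amounts to two extensions. A route costs at least twice the length of the subtree spanned by its facility and its customers. It can be built at that cost by working from the leaves of this subtree towards the facility. So Theorem 1 remains valid.

Root the tree. The table of $v$ records the net production $\xi\in\mathbb Z^Q$ at $v$, excluding the edge $e$ to its parent. Constraints (1c) force a net transfer of $\xi$ along $e$, whose least cost is $2c_e\|\xi\|_1$. We add this amount to each entry and join the result to the table of the parent. Only $Q$ coordinates are ever needed.

(iii) Enumerate the at most $n^p$ sets $O$, and add $O$ to every bag. Keep only the types $(vv,1)$ and $(ov,s)$ with $o\in O$. These suffice, because a route can be grown from its facility one edge and one customer at a time. A bag now has at most $(Qp+1)(w+p+1)$ types, and the recursion of (i) applies. ∎

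## 5 Lower bounds

We now show that the coordinates of $\xi$ can be used as memory. We translate a formula into a register program, the program into a schedule of supplies and withdrawals, and the schedule into a fixed-depot instance. Throughout, *poly* denotes a polynomial of absolute degree in $|\Phi|$, $Q$ and $w$, and also in $p$ in Section 5.3. We write $h=\lfloor(Q-1)/2\rfloor$.

### 5.1 Register programs

There are $r$ integer registers $Y_1,\dots,Y_r$, initially zero. They are divided into *chains* of at least two consecutive registers. We list them in order, with a dummy entry of constant value zero at both ends of the list and between consecutive chains. A *program of range $N$* is a sequence of instructions of two kinds.

- $\mathrm{move}(\alpha,\beta;l,u)$, for distinct registers and $-N\le l\le u\le N$, chooses an integer $z\in[l,u]$, subtracts it from $\alpha$ and adds it to $\beta$.
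- $\mathrm{test}(\alpha,\beta)$, where $\beta$ directly follows $\alpha$ in the list, requires $\alpha\ge\beta$.

The program is *feasible* if some choices pass all tests and leave all registers at zero.

**Proposition 1** *Let $r\ge9$, let $\Phi$ be a CNF formula with $\nu$ variables, and put $b=\lceil\nu/(r-8)\rceil$. For any division into chains one can construct, in time polynomial in $|\Phi|$ and $r$, a program of range $N=r2^{b+1}$ that is feasible if and only if $\Phi$ is satisfiable.*

**Proof:** We first obtain exact operations from the one-sided tests. Let $g$ be a partial map on $\{1,\dots,r\}$ with $|g(j)-j|\ge2$. A *forward sweep* visits the entries from left to right, starting with the second. If the current entry is $Y_j$ and $g(j)$ is defined, it performs $\mathrm{move}(Y_j,Y_{g(j)};-N,N)$. In every case it then tests the previous entry against the current one.

No entry changes between its two tests. Hence, if all tests pass, the tested values form a nonincreasing sequence that starts and ends with zero, and so they all vanish. Each move therefore transfers the whole content of its register, and a register outside the domain of $g$ must be zero when it is reached. Conversely, choices with these two properties pass all tests. A *backward sweep* goes from right to left and behaves in the same way.

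We keep $Y_1=Y_2=Y_3=0$ between operations, and call the other registers *working*. A forward sweep with $g(j)=j-3$ for $j\ge4$, followed by a backward sweep with $g(j)=j+3$ for $j\le r-3$, changes nothing. We modify the forward sweep at one index $j\ge4$ in three ways.

- Leaving $g(j)$ undefined checks that $Y_j=0$.
- For $j<r$, setting $g(j)=j-2$ adds $Y_j$ to $Y_{j+1}$ and empties $Y_j$.
- For $j<r$, setting $g(j)=j-2$ and $g(j+1)=j-3$ exchanges $Y_j$ and $Y_{j+1}$.

Exchanges generate all permutations of the working registers. So for any two of them we have an operation $\mathrm{pour}(\alpha,\beta)$, which adds $\alpha$ to $\beta$ and empties $\alpha$. We can also check $\alpha=\beta$, by testing them in both orders at the positions $r-1$ and $r$, which belong to the same chain, and then restoring the order.

Put $k=r-8$ and name the working registers $R_1,\dots,R_k,Z,H,H',F,\Omega$. Write $\mathrm{inc}(\alpha;l,u)$ for $\mathrm{move}(\Omega,\alpha;l,u)$. To *clear* $\alpha$, perform $\mathrm{inc}(\alpha;-N,N)$ and check $\alpha=0$. For $\alpha,\beta\ge0$ and $H=H'=0$, a *bit transfer* from $\alpha$ to $\beta$ consists of these steps.

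1. $\mathrm{inc}(H;0,N)$; check $H=\beta$; $\mathrm{pour}(H,\beta)$.
2. $\mathrm{move}(\alpha,H;0,1)$. Let $\epsilon$ be the amount moved.
3. $\mathrm{pour}(H,\beta)$.
4. $\mathrm{move}(\alpha,H;0,N)$; check $\alpha=H$; clear $H$.

Step 4 forces $\epsilon$ to be the last bit of $\alpha$. The effect is to replace $(\alpha,\beta)$ by $(\lfloor\alpha/2\rfloor,2\beta+\epsilon)$. Between Steps 2 and 3 we may also record the bit in $F$.

- To add $\epsilon$ to $F$: $\mathrm{inc}(H';0,1)$; check $H'=H$; $\mathrm{pour}(H',F)$.
- To add $1-\epsilon$ to $F$: $\mathrm{inc}(F;1,1)$; $\mathrm{move}(F,H';0,1)$; check $H'=H$; clear $H'$.

The program starts with $\mathrm{inc}(R_i;0,2^b-1)$ for each $i$. The $kb\ge\nu$ bits of these registers encode a truth assignment. We may assume that no clause contains a variable twice.

For each clause and each $i$, we make $b$ bit transfers from $R_i$ to $Z$, adding to $F$ the values of the literals of the clause as their bits pass. Then $b$ transfers from $Z$ to $R_i$ restore $R_i$. After all $i$ have been treated, $F$ is the number of true literals of the clause. We perform $\mathrm{inc}(F;-N,-1)$ and check $F=0$, which is possible exactly when the clause is satisfied.

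After the last clause we clear all $R_i$. Then $\Omega=0$ too, since the registers always sum to zero.

Any run that passes all tests thus encodes a satisfying assignment. Conversely, in the intended run for a satisfying assignment, the working registers other than $\Omega$ are nonnegative and sum to at most $(2k+4)2^b\le N$. So all the required amounts are within range. ∎

### 5.2 Stock schedules

A *schedule* over a finite set of commodities is a sequence of steps $t=1,\dots,T$ of two kinds.

- A *supply* adds a given number of units of one commodity to the stock.
- A *withdrawal* specifies two multisets $A,B$ of commodities and a number of *orders*. Each order removes either $A$ or $B$, as we choose. The withdrawal is *simple* if $A=B$ is a single commodity.

The stock starts empty. The schedule is *feasible* if, for some choices, the stock is never negative and ends empty. Equivalently, the removed units can be matched bijectively with the supplied units, each with an earlier unit of the same commodity.

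Consider a program with $L$ instructions and range $N$, and put $C=32LN$. We identify multisets with vectors and use two groups of steps.

- A *probe* of a commodity withdraws $C$ units of it and supplies them again. It requires the stock of that commodity to be at least $C$.
- A *shift* by $(A,B)$ over $[l,u]$ is a withdrawal $(A,B)$ with $u-l$ orders, followed by supplies and simple withdrawals with net effect $uB-lA$. Its possible effects are exactly $z(B-A)$ for the integers $z\in[l,u]$. We always have $|A|,|B|\le4$ and $|l|,|u|\le N$, so a shift removes at most $16N$ units.

A chain with registers $\alpha_1,\dots,\alpha_\ell$ receives *main* commodities $\tau_0,\dots,\tau_\ell$. Register values are represented by a stock of $C+\alpha_i-\alpha_{i+1}$ units of $\tau_i$, where $\alpha_0=\alpha_{\ell+1}=0$. For $\alpha=\alpha_i$ we write $\alpha^-=\tau_{i-1}$ and $\alpha^+=\tau_i$. Increasing $\alpha$ by one adds the vector $\delta_\alpha=\{\alpha^+\}-\{\alpha^-\}$ to the stock. There will also be *auxiliary* commodities.

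The schedule of the program begins by supplying $C$ units of every commodity, and ends by withdrawing $C$ units of each. The test $\alpha_i\ge\alpha_{i+1}$ becomes a probe of $\tau_i$. Each $\mathrm{move}(\alpha,\beta;l,u)$ becomes at most two shifts and two probes, chosen below so that:

(a) the possible effects on the main commodities, subject to these probes, are exactly $z(\delta_\beta-\delta_\alpha)$ with $l\le z\le u$;

(b) between instructions, all auxiliary stocks equal $C$ whenever all main stocks do.

**Lemma 2** *Under (a) and (b), the schedule is feasible if and only if the program is.*

**Proof:** All shifts together remove at most $32LN=C$ units. So the stock can become negative only in a probe or in the final withdrawals. By (a), the main stocks follow the registers, and the probes of main commodities are the tests. By (b), the stock ends empty exactly when all registers end at zero. ∎

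For the program of Proposition 1, with *poly* commodities, the schedule has *poly* steps and involves at most $N\cdot\mathit{poly}$ units.

Both constructions below use *spines*. Spine $i$ is a path $(i,0),\dots,(i,T)$ with edges of length one. The vertex $(i,t)$, and every vertex created for step $t$, has *time* $t$. Only spine edges will join vertices of different times. A *star of size $s$* is a centre with $s$ customer leaves at distance one.

### 5.3 The case with a fixed number of facilities

**Theorem 3** *Assume ETH. There is a constant $\kappa>0$ such that $\gamma(Q,w,p)\ge\kappa\,Qw\min\{w,p\}$ for all $Q\ge3$, $w\ge5$ and $p\ge2$.*

**Proof:** Put $a=\min\{p,\lceil w/2\rceil-1\}-1$ and $q=\lfloor w/2\rfloor-1$. We use *row spines* $0,\dots,a$ and $q$ *column spines*, at most $w-2$ spines in all. A *column* is a pair formed by a column spine and a size in $\{1,\dots,h\}$. Number the columns $0,\dots,hq-1$, and let $s(j)$ be the size of column $j$.

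The commodities are the pairs $(i,j)$ of a row and a column. Row $0$ is auxiliary, and each other row gives one chain, so $r=a(hq-1)$. We have $a\ge\min\{w,p\}/6$, $h\ge Q/4$ and $q\ge w/5$. If $hq\ge3$, it follows that
$$r\ge Qw\min\{w,p\}/180. \tag{2}$$
We may assume $hq\ge3$ and $r\ge9$. Otherwise $Qw\min\{w,p\}$ is bounded by an absolute constant, and $\gamma\ge1$ suffices.

*The schedule.* Let $\alpha^+=(i,j)$ and $\beta^+=(i',j')$. Take a cycle $x_1y_1x_2y_2x_3y_3x_4y_4$. Give $x_1,\dots,x_4$ the rows $i,0,i',0$, and give $y_1,\dots,y_4$ the columns $j-1,j'-1,j',j$. Each edge of the cycle determines a commodity, and the two perfect matchings give
$$B=\{(i,j-1),(0,j'-1),(i',j'),(0,j)\},\qquad A=\{(0,j-1),(i',j'-1),(0,j'),(i,j)\}.$$
We implement $\mathrm{move}(\alpha,\beta;l,u)$ by a shift by $(A,B)$ over $[l,u]$. On the main commodities $B-A=\delta_\beta-\delta_\alpha$, which gives (a). Every column of $B-A$ sums to zero, which gives (b). It also shows that in every column the total supply equals the total withdrawal, whatever the choices.

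*The instance.* Let $\mu$ be the number of supplied units, and $K=(Q+T)\mu+1$.

- Each of the $p$ depots has time $0$ and is joined to the first vertex of one row spine by an edge of length $K$. Every row spine gets at least one depot.
- A unit of $(i,j)$ supplied at step $t$ is a star of size $s(j)$, called a *source*. Its centre is joined to row spine $i$ and to the spine of column $j$, at time $t$, by edges of length $K$.
- An order at step $t$ is a copy of the cycle above, with edges of length $2K$. For a simple withdrawal of $(i,j)$, it is instead a single edge $xy$ of length $2K$, with row $i$ and column $j$. Each vertex $x$ is the centre of a star of size $1$. Each vertex $y$ of column $j$ is the centre of a star of size $Q-1-s(j)$. Each of these centres is joined to its own spine at time $t$ by an edge of length $K$.

There are $\mu$ stars of each of the three kinds, and $Q\mu$ customers. With $t(y)$ the time of $y$, the budget is
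$$P=8K\mu+2Q\mu+2\sum_yt(y).$$

For the treewidth, take a bag with the spine vertices of each time, and advance from one time to the next one spine at a time. The sources and orders are covered by adding at most three further vertices to such a bag. So the treewidth is at most $w$.

*Correctness.* Suppose the schedule is feasible. Take the corresponding perfect matching in every order, and match each chosen edge $xy$ with an earlier source of its commodity. One route goes from a depot along the row spine to $x$, then to $y$, along the column spine to the source, and back along the row spine. It costs $8K+2Q+2t(y)$, so the total is $P$.

Conversely, take a solution of cost at most $P$, and discard the routes that serve nobody. Call an edge *long* if its length is $K$ or $2K$. A *stop* is an arrival at a centre or depot along a long edge. The long edges of a route cost exactly $2K$ per stop, so there are at most $4\mu$ stops. Each of the $3\mu$ centres needs a stop, and at least $\mu$ routes need a depot stop. Hence there are exactly $\mu$ routes, each with load $Q$ and one depot stop. Moreover, every star is entered once and served by a single route.

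Between consecutive stops, a route follows one spine or one edge $xy$. Its first and last stars are therefore adjacent to the row spine of its depot, and neither is a $y$-star. So a route with a $y$-star has at least two other stars. It cannot have two $y$-stars, since $2(Q-1-h)+2>Q$. By counting, every route has exactly three stars, with a $y$-star in the middle.

An $x$-star next to $y$ on the route must be a neighbour of $y$ in its order. If $y$ has two such neighbours, their rows differ. So every route has at most one $x$-star, and by counting it has exactly one $x$-star and one source. The source has the row of $x$ and the column spine of $y$. Since the load is $Q$, it also has the size of the column of $y$. Thus its commodity is that of the edge $xy$. The edges used form a perfect matching in every order.

Finally, if the source has time $t'$, the route spends at least $2\max\{t(y),t'\}$ on the spines. The budget forces $t'\le t(y)$, and the two times differ. Hence the schedule is feasible.

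*Size.* We have $\mu,K\le N\cdot\mathit{poly}$, so Lemma 1 gives a plain instance with
$$n\le N^2\cdot\mathit{poly}\le2^{2\nu/(r-8)}\cdot\mathit{poly}.$$
It can be built within the same time bound. ETH now yields $\gamma(Q,w,p)\ge\eta(r-8)/2\ge\eta r/18$, and (2) completes the proof. ∎

### 5.4 The case with any number of facilities

The previous construction needs cycles and loses constant factors. The next one also applies to trees. It has nearly $Q$ registers for every pair of spines, and its size is linear in $N$. To reach nearly $Q$ registers, each size is used twice, according to whether or not the source lies next to a depot.

**Theorem 4** *Let $Q\ge13$ and $w\ge1$. Under SETH,*
$$\gamma(Q,w)\ge(Q-10)\binom{w+1}2-8.$$
*Under ETH, the same holds with the right-hand side multiplied by the constant $\eta$.*

**Proof:** We use $w$ spines. A *pair* $\pi=\{i,j\}$ consists of two spines, possibly equal. A commodity $(\pi,\chi,s)$ has a pair, a *colour* $\chi\in\{0,1\}$ and a size.

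For every $\pi$ and $\chi$, the sizes $4,\dots,h$, in this order, are the main commodities of a chain with $h-4\ge2$ registers. Thus
$$r=2(h-4)\binom{w+1}2\ge(Q-10)\binom{w+1}2,$$
and we may assume $r\ge9$. The auxiliary commodities are $\pi^-=(\pi,1,2)$ and $\pi^+=(\pi,1,3)$ for every pair $\pi$.

*The schedule.* If a pair $\pi$ shares a spine with the pair of a register $\alpha$, put
$$A_{\alpha\pi}=\{\alpha^-,\pi^+\},\qquad B_{\alpha\pi}=\{\alpha^+,\pi^-\}.$$
For $\mathrm{move}(\alpha,\beta;l,u)$, choose $\pi$ sharing a spine with the pair of $\alpha$ and with the pair of $\beta$. Shift by $(A_{\beta\pi},B_{\beta\pi})$ over $[l,u]$ and by $(A_{\alpha\pi},B_{\alpha\pi})$ over $[-u,-l]$. Then probe $\pi^-$ and $\pi^+$. Their stocks sum to $2C$, so the probes pass exactly when both are back at $C$, that is, when the two shifted amounts are opposite. This gives (a) and (b).

*The instance.* Each step $t$ gets a spine $j_t$ and a flag $\varphi_t\in\{0,1\}$.

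- For a supply of $(\pi,\chi,s)$, take $j_t\in\pi$ and $\varphi_t=\chi$.
- For a simple withdrawal of $(\pi,\chi,s)$, take $j_t\in\pi$ and $\varphi_t=1-\chi$.
- For a withdrawal $(A_{\alpha\pi},B_{\alpha\pi})$, take a spine $j_t$ common to $\pi$ and the pair of $\alpha$. Put $\varphi_t=1-\chi$, where $\chi$ is the colour of $\alpha^+$.

If $\varphi_t=0$, the *hub* of step $t$ is the spine vertex $(j_t,t)$. If $\varphi_t=1$, the hub is a new vertex joined to $(j_t,t)$ and to a new depot.

Customers are grouped into *items*. An item of step $t$ has a size, a pair $\{j_t,i\}$ and a *base* vertex. If $i=j_t$, it is a star whose centre is joined to the base. If $i\ne j_t$, it consists of two nonempty stars, whose centres are joined by an edge called its *link*. One centre is joined to the base and the other to $(i,t)$. The items are the following.

- A supplied unit of $(\pi,\chi,s)$ is an item of size $s$ and pair $\pi$, based at the hub. We call it a *source*.
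- An order has its own *junction* vertex, joined to the hub. A *sink* for $(\pi,\chi,s)$ is an item of size $Q-s$ and pair $\pi$, based at the junction. An order of a simple withdrawal has one sink, for its commodity.
- An order of $(A_{\alpha\pi},B_{\alpha\pi})$ has a sink for $\alpha^+$, a sink for $\pi^+$, and a *token*. The token is a star of size $1$ based at the junction.

Put $M=2T+6$ and $K=3MQ^2$. We define the lengths by means of vertex sets, called *regions*, each with a width.

| Region | Width |
|---|---|
| a depot | $K$ |
| an item (its centres and leaves) | $K$ |
| an order (its junction and items) | $M$ |
| a *station*: all non-spine vertices of a step with $\varphi_t=1$ | $1$ |

Spine edges, leaf edges and links have length one. The length of any other edge is the total width of the regions that contain exactly one of its ends.

The spines have a decomposition with bags of size $w+1$, as before. From the bag of time $t$, replace $(j_t,t)$ by the hub, passing through a bag that contains both. Then add one junction at a time. An item with a link is a path, with leaves attached, between two vertices of such a bag. It needs bags of size three, and it occurs only when $w\ge2$. So the treewidth is at most $w$. The initial supplies connect all the spines, and for $w=1$ the graph is a tree.

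*The budget.* We define the budget through a price for each customer. Let $|I|$ be the size of item $I$. Let $m_I=1$ if $I$ has a link, and $m_I=0$ otherwise. For an item of time $t$, with $\chi$ the colour of its commodity if it has one, put
$$\rho_I=\begin{cases}\chi-2t-M&\text{for a source,}\\ 3M+2t+2\varphi_t+\chi&\text{for a sink,}\\ 0&\text{for a token.}\end{cases}$$
Each customer $v\in I$ has the price
$$\lambda_v=2+\frac{2K}Q+\frac{2K+m_I+\rho_I}{|I|}. \tag{3}$$
The budget is $P=\sum_v\lambda_v$, which is a positive integer.

Call a set of customers *proper* if it consists of a sink for some $(\pi,\chi,s)$ together with either

- an earlier source of $(\pi,\chi,s)$, or
- the token of the sink's order and an earlier source of $(\pi,\chi,s-1)$.

Lemma 3 of the Appendix shows that a route serving a nonempty set $S$ costs at least $\lambda(S)$, and that this cost can be attained if and only if $S$ is proper. Therefore the instance is feasible exactly when the customers can be partitioned into proper sets.

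In such a partition, the token of an order goes either with the sink for $\alpha^+$ or with the sink for $\pi^+$. The order then takes the sources $A_{\alpha\pi}$ or $B_{\alpha\pi}$, respectively. So these partitions correspond to the choices and matchings that make the schedule feasible.

*Size.* There are at most $N\cdot\mathit{poly}$ items, all lengths are *poly*, and $p\le T$. Hence $P\le N\cdot\mathit{poly}$, and Lemma 1 gives a plain instance with
$$n\le2^{\nu/(r-8)}\cdot\mathit{poly},$$
built within the same time bound. It follows that $\gamma(Q,w)\ge\eta(r-8)$. Under SETH this holds for every $\eta<1$. ∎

**Corollary 1** *Under ETH, $\gamma(Q,w)=\Theta(Qw^2)$ for $Q\ge3$ and $w\ge1$, and $\gamma(Q,w,p)=\Theta(Qw\min\{w,p\})$ for $Q\ge3$, $w\ge5$ and $p\ge2$. Under SETH, $Q-18\le\gamma(Q,1)\le Q+4$, and $\gamma(Q,w)=(\frac12+o(1))Qw^2$ as $\min\{Q,w\}\to\infty$.*

**Proof:** The upper bounds follow from Theorem 2, where for fixed $p\le w$ we use part (iii). The lower bound $\Omega(Qw^2)$ follows from Theorem 3 with $p=w$ if $w\ge5$, and from Theorem 4 and $\gamma\ge1$ if $w\le4$. The other lower bounds are given directly by Theorems 3 and 4. ∎

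**Corollary 2** *Plain $Q$-LRP is W[1]-hard with parameter $w$, already for $Q=3$ and $p=2$. On trees it is W[1]-hard with parameter $Q$.*

**Proof:** We reduce from $k$-Clique [4]. Label the vertices of the given graph by strings of $b$ bits, with $b$ as small as possible, and take $k$ blocks of $b$ variables. For any two blocks, and any two strings that do not label adjacent vertices, add a clause forbidding these values. The formula has at most $k^24^b$ clauses, and is satisfiable exactly when a $k$-clique exists.

Apply the construction of Theorem 3 with $Q=3$, $p=2$ and $w=2k+20$, or that of Theorem 4 with $w=1$ and $Q=k+18$. In both cases $r-8\ge k$, so the instance has polynomial size. ∎

Our constructions pass through fixed-depot instances. So, unless FPT = W[1], the algorithm of [6] for bounded treewidth and load cannot be improved to a fixed-parameter algorithm either.

## 6 Conclusions

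We have studied LRPs in which each route serves at most $Q$ customers. Under SETH, the low order algorithms proposed in [1] for trees have no analogue with cardinality constraints: the best exponent on plain instances is $Q$ up to an additive constant. Cycles increase the exponent further. Under ETH, and for $Q\ge3$, it is of order $Qw^2$ on graphs of treewidth $w$. The reason is that a route must return to its own facility, so a recursion has to record where each segment leaves a separator and where it comes back.

Some constants remain undetermined. For fixed $w\ge2$ and large $Q$, our bounds place the coefficient of $Q$ between $\binom{w+1}2$ and $\binom{w+2}2$ under SETH, and it would be interesting to find it for cacti. For costs given in binary, our upper bounds on the exponent lose a factor of two. The case of a fixed number $p\ge2$ of facilities with $w\le4$ is not covered by Theorem 3.

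## References

[1] J. Aráoz, E. Fernández, and S. Rueda. Location routing problems on trees. *Discrete Applied Mathematics*, 2019.

[2] A. Becker, P.N. Klein, and D. Saulpic. Polynomial-time approximation schemes for $k$-center, $k$-median, and capacitated vehicle routing in bounded highway dimension. In *Proceedings of ESA*, 2018.

[3] H.L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing*, 25:1305–1317, 1996.

[4] M. Cygan, F.V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.

[5] W. Czerwiński and Ł. Orlikowski. Reachability in vector addition systems is Ackermann-complete. In *Proceedings of FOCS*, 2021.

[6] M. Döring, J. Fehse, T. Friedrich, P. Marten, N. Mohrin, K. Simonov, F. Soheil, J. Timm, and S. Verma. Parameterized complexity of vehicle routing. In *Proceedings of IPEC*, 2025. arXiv:2509.10361.

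[7] R. Ganian, S. Ordyniak, and M.S. Ramanujan. Going beyond primal treewidth for (M)ILP. In *Proceedings of AAAI*, 2017.

[8] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62:367–375, 2001.

[9] A. Jayaprakash and M.R. Salavatipour. Approximation schemes for capacitated vehicle routing on graphs of bounded treewidth, bounded doubling, or highway dimension. In *Proceedings of SODA*, 2022. arXiv:2106.15034.

[10] M. Künnemann, F. Mazowiecki, L. Schütze, H. Sinclair-Banks, and K. Węgrzycki. Coverability in VASS revisited: Improving Rackoff's bound to obtain conditional optimality. In *Proceedings of ICALP*, 2023. arXiv:2305.01581.

[11] M. Labbé, G. Laporte, and H. Mercure. Capacitated vehicle routing on trees. *Operations Research*, 39:616–622, 1991.

[12] C. Mathieu and H. Zhou. A PTAS for capacitated vehicle routing on trees. In *Proceedings of ICALP*, 2022. arXiv:2111.03735.

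[13] M.L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[14] M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. In *Proceedings of SODA*, 2010.

[15] C. Prodhon and C. Prins. A survey of recent research on location-routing problems. *European Journal of Operational Research*, 238:1–17, 2014.

[16] J.M.M. van Rooij, H.L. Bodlaender, and P. Rossmanith. Dynamic programming on tree decompositions using generalised fast subset convolution. In *Proceedings of ESA*, 2009.

## 7 Appendix

The prices (3) form a feasible solution to the dual of the set partitioning relaxation over routes. The next lemma proves this and identifies the tight constraints.

**Lemma 3** *In the instance of Theorem 4, a route rooted at a depot and serving a nonempty set $S$ costs at least $\lambda(S)$. Some route serves $S$ at cost exactly $\lambda(S)$ if and only if $S$ is proper.*

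**Proof:** Fix such a route. Let $g$ be the number of orders it meets, $e$ the number of times it crosses the boundary of a station, and $\ell$ the number of its traversals of spine edges. For an item $I$, let $c_I$ be $K$ times the number of crossings of its boundary, plus the number of traversals of its link.

A closed walk with vertices both inside and outside a region crosses its boundary at least twice. Depots lie outside all items and orders. So the cost of the route is at least
$$2|S|+2K+\sum_Ic_I+2Mg+e+\ell, \tag{4}$$
and $c_I\ge2K$ for every item that the route meets.

Suppose first that $|S|<Q$, or that $S$ contains only part of some item. By (3),
$$\lambda(S)=2|S|+2K\frac{|S|}Q+2K\sum_I\frac{|S\cap I|}{|I|}+\sum_I(m_I+\rho_I)\frac{|S\cap I|}{|I|}.$$
Since $m_I+\rho_I\le3M+2T+4<4M$, the last sum is less than $4MQ$. The other terms fall short of (4) by at least $2K/Q=6MQ$. Hence the route costs more than $\lambda(S)$.

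Now let $S$ be a union of items with $|S|=Q$. Consider a served item $I$. If its boundary is crossed only twice, its link, when present, must be used. Otherwise $c_I\ge4K$. So $c_I\ge2K+m_I$, and equality requires the link to be traversed exactly once. It therefore suffices to show that
$$2Mg+e+\ell\ \ge\ \rho:=\sum_{I\text{ served}}\rho_I. \tag{5}$$
A sink has size at least $Q-h>Q/2$, so at most one sink is served. A source has $\rho_I\le1-M<0$, and a sink has $\rho_I\le3M+2T+3$. We consider four cases.

(i) *No sink is served.* If a source is served, then $\rho<0$. Otherwise only tokens are served, so $\rho=0$ and $g\ge1$. In both cases (5) is strict.

(ii) *A sink and at least two sources are served.* Then $\rho\le M+2T+5<2M$ and $g\ge1$, so (5) is strict.

(iii) *A sink is served and $g\ge2$.* Then $\rho<4M$, so (5) is strict.

(iv) *None of the above holds.* Then $g=1$, and $S$ consists of a sink for some $(\pi,\chi,s)$, possibly the token of its order, and at most one source. Since $s\ge2$ and $|S|=Q$, there is a source. Its size is $s-1$ if the token is served, and $s$ otherwise.

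Let $t$ and $t'$ be the times of the sink and the source, so $t\ne t'$. Let $\chi'=\varphi_{t'}$ be the colour of the source. Then
$$\rho=2M+2(t-t')+2\varphi_t+\chi+\chi'.$$
We have $\ell\ge2|t-t'|\ge2(t-t')$, and equality requires $t'<t$. The route is not contained in any station, and it meets the station of its depot. Hence
$$e\ge2\max\{1,\varphi_t+\chi'\}.$$
If $\chi'=\chi$, this is at least $2\varphi_t+\chi+\chi'$. If $\chi'\ne\chi$, the sink is for a main commodity, because all commodities of sizes $2$ and $3$ have colour $1$. Then $\varphi_t=1-\chi=\chi'$, and
$$e\ge2\max\{1,2\varphi_t\}>2\varphi_t+1=2\varphi_t+\chi+\chi'.$$
This proves (5). Equality is possible only in case (iv), with $t'<t$ and $\chi'=\chi$.

Suppose now that the route costs exactly $\lambda(S)$. Then it meets no item that it does not serve, and it traverses the link of each served item exactly once. Deleting all links splits the graph into $w$ components, one for each spine. A closed walk cannot pass between components exactly once. So either neither the sink nor the source has a link and they lie in the same component, or both have links joining the same two components. In either case their pairs agree, and $S$ is proper.

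Conversely, let $S$ be proper, with pair $\{j_t,i\}$ and times $t'<t$. Walk from $(j_t,t)$ through the hub, the junction and the sink to $(i,t)$, returning by the same edges if $i=j_t$. Collect the token from the junction if it belongs to $S$. Follow spine $i$ to time $t'$, pass in the same manner through the source and its hub to $(j_t,t')$, and return along spine $j_t$.

By construction $\varphi_t+\varphi_{t'}=\varphi_t+\chi\ge1$. So one of the two hubs is joined to a depot, and we add an excursion to it. The resulting route crosses the boundary of every region it meets exactly twice, and uses each of its links once. It has $g=1$, $e=2\varphi_t+2\chi$ and $\ell=2(t-t')$. Its cost is therefore $\lambda(S)$. ∎
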